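# A SHORT PROOF OF THE EXACT LARGE DEVIATIONS ASYMPTOTIC FOR SIMULATION ESTIMATORS WITH A TIME BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a mean is estimated by averaging as many independent replications as can be completed in $c$ units of computer time. Glynn and Juneja (2008) obtained an exact asymptotic for the probability that this estimator exceeds a level above the mean. They assume that the output and its generation time have suitable exponential moments and a suitable exponential twist, and that the twisted law has a density with a bounded convolution power. We prove their theorem under the same hypotheses. Up to a negligible error, the probability is one absolutely convergent Fourier integral, and dominated convergence gives its limit. No central limit theorem, local limit theorem or renewal theorem is used.

## 1 INTRODUCTION

Suppose that $\alpha=EX$ is to be computed by simulation, and that each independent copy of $X$ takes a random time $\tau$ to generate, where $\tau$ may depend on $X$. Let $\alpha(c)$ be the average of the copies completed by time $c$. Glynn and Whitt (1992) compare such estimators through the central limit theorem. Glynn and Juneja (2008) compare them through the probability of an error of fixed size. Their main result, Theorem 1 of that paper, gives
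$$P(\alpha(c)>a)\sim K c^{-1/2}e^{-\eta^*c},\qquad c\to\infty,$$
with explicit $K$ and $\eta^*$, for a level $a>\alpha$ at which Assumptions 1 and 2 below hold. Their proof splits the random walk at a deterministic index. It then combines a conditional local limit theorem, derived from Edgeworth expansions, with moderate deviations bounds and the key renewal theorem.

This article gives a direct proof of that theorem. After exponential twisting, the probability is essentially a value of a function whose Fourier–Laplace transform has denominator $1-\varphi$, where $\varphi$ is the transform of $(X,\tau)$. We differentiate once in the Laplace variable and invert along the line with real part $1/c$. The derivative makes the rescaled integrand integrable at infinity, and the choice of line keeps it bounded at the origin. The only estimates needed on $\varphi$ are versions of the three used in the textbook proof of the local limit theorem for densities (Feller 1971, Section XV.5).

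Section 2 states and proves the theorem. Two elementary lemmas are verified in Section 3. We do not treat the separate logarithmic asymptotic that Glynn and Juneja obtain for dependent samples. Our comparisons refer to their 2008 paper, as we have not seen the full text of the journal version (Glynn and Juneja 2013).

Other routes to results of this kind are known, and they are more general in several respects. Chi (2007) proves uniform exponential convergence for a family of renewal measures and then applies a general theorem on exact large deviations. Borovkov and Mogulskii (2018) pass through the renewal measure of the two-dimensional walk, as we do, but evaluate it by summing a local limit theorem over the number of steps. Our Lemma 3 is a form of the planar renewal theorem of Ney and Spitzer (1966), Doney (1966) and Stam (1969). Stam's proof also rests on a local limit theorem. The argument here needs neither that theorem nor separate estimates for typical and atypical numbers of steps.

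The closest work in method is the Fourier proof of the multidimensional renewal theorem by Babillot (1988) and Guibourg and Hervé (2013). The latter contains the local form of our Lemma 2(b) on the imaginary axis. These authors integrate through the singularity of $1/(1-\varphi)$ and control the errors by dyadic decompositions. Because $\tau\ge0$, we can move off the singularity and avoid that analysis. The individual devices we use are familiar. The double transform goes back to Montroll and Weiss (1965), differentiation of the transform is routine in renewal theory (see, e.g., Doney 2023), and contours at distance $1/c$ from a singularity are standard in singularity analysis (Flajolet and Odlyzko 1990). Our contribution is the short proof that results from combining them.

## 2 FRAMEWORK

### 2.1 Preliminaries

Let $((X_i,\tau_i):i\ge1)$ be independent copies of $(X,\tau)$, where $\tau\ge0$ and $P(\tau>0)>0$. Set
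$$S_n=\sum_{i=1}^nX_i,\qquad T_n=\sum_{i=1}^n\tau_i,\qquad N(c)=\sup\{n\ge0:T_n\le c\},$$
so that $\alpha(c)=S_{N(c)}/N(c)$ when $N(c)\ge1$. Subtracting $a$ from every $X_i$ turns the event $\{N(c)\ge1,\ \alpha(c)>a\}$ into $\{S_{N(c)}>0\}$. We therefore study $P(S_{N(c)}>0)$ when $EX<0$.

Let
$$\psi(\theta,\eta)=\log Ee^{\theta X+\eta\tau},\qquad \mathcal N=\{(\theta,\eta):\psi(\theta,\eta)<\infty\}.$$
Both $\psi$ and $\mathcal N$ are convex, and $\psi$ is smooth in the interior of $\mathcal N$.

**Assumption 1** *For some $\theta^*$ and $\eta^*$, both $(\theta^*,\eta^*)$ and $(-\theta^*,\eta^*)$ are interior points of $\mathcal N$, and*
$$\psi(\theta^*,\eta^*)=0,\qquad \frac{\partial\psi}{\partial\theta}(\theta^*,\eta^*)=0.$$

The following consequences are checked in the appendix.

**Lemma 1** *If $EX<0$ and Assumption 1 holds, then $\theta^*>0$ and $\eta^*>0$. Moreover, for some $\delta>0$, the points $(0,\eta^*+\delta)$ and $(\theta^*\pm\delta,\eta^*+\delta)$ lie in $\mathcal N$.*

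### 2.2 The Exact Asymptotic

We use the following notation.

- Under $\tilde P$, with expectation $\tilde E$, the pairs $(X_i,\tau_i)$ are i.i.d. with the twisted law $e^{\theta^*x+\eta^*t}P(X\in dx,\tau\in dt)$. Assumption 1 says that this is a probability law with $\tilde EX=0$. By Lemma 1, $\tilde Ee^{\delta(|X|+\tau)}<\infty$.
- We put $\lambda=1/\tilde E\tau$ and $\sigma^2=\tilde EX^2$.
- The letter $C$ denotes a finite constant that depends only on the law of $(X,\tau)$ and may change from line to line.

**Assumption 2** *Under $\tilde P$, the pair $(X,\tau)$ has a density $f$. Writing $f_n$ for its $n$-fold convolution, $f_j$ is bounded for some $j\ge1$.*

In particular, $\sigma>0$.

**Theorem 1 (Glynn and Juneja 2008)** *Let $((X_i,\tau_i):i\ge1)$ be i.i.d. with $\tau\ge0$ and $EX<0$, and let Assumptions 1 and 2 hold. Then*
$$\lim_{c\to\infty}\sqrt c\,e^{\eta^*c}P(S_{N(c)}>0)=\sqrt{\frac{\lambda}{2\pi}}\;\frac{e^{\psi(0,\eta^*)}-1}{\sigma\theta^*\eta^*}.$$

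We first express the probability as a sum of convolutions. Define
$$h(x,t)=e^{\theta^*x+\eta^*t}\,P(\tau>t)\,I(x<0,\ t\ge0).$$
Lemma 1 and Markov's inequality give
$$0\le h(x,t)\le Ce^{-\theta^*|x|-\delta t},\tag{1}$$
and Fubini's theorem gives
$$\kappa:=\iint h(x,t)\,dx\,dt=\frac1{\theta^*}\,E\int_0^\tau e^{\eta^*t}\,dt=\frac{e^{\psi(0,\eta^*)}-1}{\theta^*\eta^*}.\tag{2}$$

The event $\{N(c)=n\}$ is $\{T_n\le c,\ \tau_{n+1}>c-T_n\}$. Condition on the first $n$ pairs and twist their law, with likelihood ratio $e^{-\theta^*S_n-\eta^*T_n}$. For $n\ge1$ this yields
$$e^{\eta^*c}P(S_n>0,\ N(c)=n)=\tilde E\,h(-S_n,c-T_n)=(h*f_n)(0,c).$$
By (1), this is at most $Ce^{-\delta c}(\tilde Ee^{\delta\tau})^n$, so any fixed number of terms may be dropped. Taking $m=2j+1$, we obtain
$$e^{\eta^*c}P(S_{N(c)}>0)=q(0,c)+O(e^{-\delta c}),\qquad\text{where}\quad q=\sum_{n\ge m}h*f_n.\tag{3}$$

For a function $g(x,t)$ that vanishes when $t<0$, write
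$$\hat g(u,z)=\iint e^{iux-zt}g(x,t)\,dx\,dt,\qquad u\in\mathbb R,\quad \operatorname{Re}z\ge0,$$
whenever the integral converges absolutely. Let $\varphi(u,z)=\hat f(u,z)=\tilde Ee^{iuX-z\tau}$. The next lemma collects three routine facts about $\varphi$, proved in the appendix.

**Lemma 2** *Under the hypotheses of Theorem 1:*

*(a) $1-\varphi(u,z)=z/\lambda+\sigma^2u^2/2+o(|z|+u^2)$ as $(u,z)\to(0,0)$.*

*(b) There are $b,\epsilon_0>0$ such that $|1-\varphi(u,z)|\ge b\min(1,|z|+u^2)$ whenever $u\in\mathbb R$ and $0\le\operatorname{Re}z\le\epsilon_0$.*

*(c) $\iint|\varphi(u,\epsilon+iw)|^{2j}\,du\,dw\le C$ for all $\epsilon\ge0$.*

By (2) and (3), Theorem 1 is equivalent to the following statement.

**Lemma 3** *Under the hypotheses of Theorem 1,*
$$\lim_{c\to\infty}\sqrt c\,q(0,c)=\frac\kappa\sigma\sqrt{\frac\lambda{2\pi}}.$$

*Proof.* For every $\epsilon>0$, the function $e^{-\epsilon t}q$ is the convolution of $e^{-\epsilon t}h$ with $\sum_{n\ge m}e^{-\epsilon t}f_n$. The first factor is bounded and integrable. The second is integrable because $\tilde Ee^{-\epsilon\tau}<1$. Hence $e^{-\epsilon t}q$ is continuous and integrable, and since $\epsilon$ is arbitrary, so is $te^{-\epsilon t}q$.

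For $\operatorname{Re}z>0$, summing a geometric series gives $\hat q=\hat h\varphi^m/(1-\varphi)$. The transform of $tq$ is therefore
$$-\partial_z\hat q=\frac{B}{(1-\varphi)^2},\qquad\text{where}\quad B=-\hat h\varphi^m\,\partial_z\varphi-(1-\varphi)\,\partial_z(\hat h\varphi^m).$$
The functions $\hat h$, $\partial_z\hat h$, $\varphi$ and $\partial_z\varphi$ are the transforms of the integrable functions $h$, $-th$, $f$ and $-tf$. They are thus bounded and continuous on $\operatorname{Re}z\ge0$. It follows that $B$ is continuous there, with
$$|B|\le C|\varphi|^{2j}\le C,\qquad B(0,0)=\kappa/\lambda.\tag{4}$$

Let $c\ge1/\epsilon_0$ and $z=1/c+iw$. By (4) and Lemma 2(b),(c), the function $B/(1-\varphi)^2$ is integrable in $(u,w)$. Fourier inversion of $te^{-t/c}q(x,t)$ at the point $(0,c)$ gives
$$c\,q(0,c)=\frac1{4\pi^2}\iint\frac{e^{cz}\,B(u,z)}{(1-\varphi(u,z))^2}\,du\,dw.$$
Since $|e^{cz}|=e$, the same bounds show that the region $|z|+u^2>1$ contributes $O(1)$. In the remaining region substitute $u=v/\sqrt c$ and $w=y/c$, so that $z=\zeta/c$ with $\zeta=1+iy$. After division by $\sqrt c$,
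$$\sqrt c\,q(0,c)=\frac1{4\pi^2}\iint_{|\zeta|+v^2\le c}\frac{e^{\zeta}\,B(v/\sqrt c,\zeta/c)}{\big[c\,\big(1-\varphi(v/\sqrt c,\zeta/c)\big)\big]^2}\,dv\,dy+O(c^{-1/2}).\tag{5}$$

By Lemma 2(b), the expression in square brackets has modulus at least $b(|\zeta|+v^2)$. The integrand in (5) is therefore dominated by
$$\frac{C}{(1+|y|+v^2)^2}.$$
This function is integrable over the plane, since its integral in $y$ is $2C/(1+v^2)$. For fixed $(v,y)$, Lemma 2(a) shows that the expression in square brackets tends to $\zeta/\lambda+\sigma^2v^2/2$. By (4) and dominated convergence,
$$\lim_{c\to\infty}\sqrt c\,q(0,c)=\frac{\kappa\lambda}{2\pi}\int\left[\frac1{2\pi}\int\frac{e^\zeta\,dy}{(\zeta+\lambda\sigma^2v^2/2)^2}\right]dv.$$

For $s\ge0$, the Laplace transform of $te^{-st}$ is $(\zeta+s)^{-2}$. Inverting it at $t=1$ shows that the last bracket equals $e^{-\lambda\sigma^2v^2/2}$. The limit is thus
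$$\frac{\kappa\lambda}{2\pi}\int e^{-\lambda\sigma^2v^2/2}\,dv=\frac\kappa\sigma\sqrt{\frac\lambda{2\pi}}.$$
This proves Lemma 3, and with it Theorem 1. ■

## 3 APPENDIX

### 3.1 Proof for Section 2.1

*Proof of Lemma 1.* The point $(0,\eta^*)$ is the midpoint of two interior points of the convex set $\mathcal N$, so it is interior too. This and Assumption 1 give the required $\delta$.

The convex function $\psi(\cdot,\eta^*)$ attains its minimum value $0$ at $\theta^*$. Hence $Ee^{\eta^*\tau}=e^{\psi(0,\eta^*)}\ge1$, which forces $\eta^*\ge0$. If $\eta^*=0$, the minimum is also attained at the interior point $\theta=0$. Then $EX=\partial_\theta\psi(0,0)=0$, a contradiction. So $\eta^*>0$.

Since $(0,\eta^*)$ is interior and $\eta^*\tau\ge0$, both $X$ and $\tau$ are integrable. Jensen's inequality gives
$$0=\psi(\theta^*,\eta^*)\ge\theta^*EX+\eta^*E\tau>\theta^*EX,$$
and so $\theta^*>0$. ■

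### 3.2 Proof for Section 2.2

*Proof of Lemma 2.* (a) Since $\tilde Ee^{\delta(|X|+\tau)}<\infty$, the function $\varphi$ is analytic near the origin. As $\tilde EX=0$, its Taylor expansion is
$$\varphi(u,z)=1-z/\lambda-\sigma^2u^2/2+O(|z|^2+|uz|+|u|^3).$$

(b) When $\operatorname{Re}z\ge0$, we have $|z/\lambda+\sigma^2u^2/2|\ge\max(|z|/\lambda,\ \sigma^2u^2/2)$. So (a) gives the claim on the set $|z|+u^2\le2r$, for some $r>0$.

The Fourier transform of a probability density is continuous, has modulus less than $1$ off the origin, and vanishes at infinity by the Riemann–Lebesgue lemma. Hence there is a $\gamma>0$ such that $|\varphi(u,iw)|\le1-2\gamma$ whenever $|w|+u^2\ge r$. Also, for $\epsilon\ge0$,
$$|\varphi(u,\epsilon+iw)-\varphi(u,iw)|\le\tilde E(1-e^{-\epsilon\tau})\le\epsilon/\lambda.$$
With $\epsilon_0=\min(r,\lambda\gamma)$, it follows that $|1-\varphi(u,z)|\ge\gamma$ when $|z|+u^2>2r$ and $0\le\operatorname{Re}z\le\epsilon_0$.

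(c) The function $\varphi(u,\epsilon+iw)^j$ is the Fourier transform of $e^{-\epsilon t}f_j$. By Plancherel's identity, the integral in (c) equals
$$4\pi^2\iint e^{-2\epsilon t}f_j(x,t)^2\,dx\,dt\le4\pi^2\sup f_j.\qquad■$$
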